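# A direct convergence proof for hybrid steepest-descent methods in strictly convex, 2-uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Liou, Wen and Lo characterized the strong convergence of an implicit and an explicit hybrid steepest-descent method for a hierarchical variational inequality in a strictly convex, 2-uniformly smooth Banach space. We derive both characterizations from one short argument, keeping their standing assumptions on the operators and weakening their conditions on the parameters. The argument minimizes the upper limit of a weighted mean of the squared distances to the iterates. It needs no auxiliary Browder path, no appeal to Reich's convergence theorem and no Banach limits.

**Keywords:** Hierarchical variational inequality, nonexpansive mapping, hybrid steepest-descent method, asymptotic center, strong convergence.

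**2020 MSC:** 47H09, 47J20, 47J25.

## 1. Introduction and formulations

Let $X$ be a smooth real Banach space and let $C\subset X$ be nonempty, closed and convex. For $x\in X$, write $j(x)$ for the unique functional with $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. Mappings with Lipschitz constant at most $1$ are called nonexpansive, and $\operatorname{Fix}(T)$ is the fixed point set of $T$.

Given $A,B:X\to X$ and $\lambda,\mu>0$, the general system of variational inequalities (GSVI) asks for $u,v\in C$ with

$$
\begin{cases}
\langle \lambda Av+u-v,\,j(x-u)\rangle\ge0,\\
\langle \mu Bu+v-u,\,j(x-v)\rangle\ge0,
\end{cases}\qquad\forall x\in C. \tag{1.1}
$$

Suppose that $\Pi_C$ is a sunny nonexpansive retraction of $X$ onto $C$. In the setting of Section 2, Yao et al. [19] identified the first components of the solutions with the fixed points of

$$G:=\Pi_C(I-\lambda A)\Pi_C(I-\mu B).$$

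Accordingly, one writes $\operatorname{GSVI}(C,A,B):=\operatorname{Fix}(G)$. For nonexpansive mappings $T_i:C\to C$ and a mapping $F:X\to X$, the hierarchical variational inequality (HVI) asks for

$$
x^*\in\mathcal F:=\bigcap_{i\ge1}\operatorname{Fix}(T_i)\cap\operatorname{GSVI}(C,A,B)
\quad\text{with}\quad
\langle Fx^*,j(p-x^*)\rangle\ge0,\quad\forall p\in\mathcal F. \tag{1.2}
$$

**Special case 1.** If every $T_i$ is the identity, the only constraint is the GSVI. This problem was treated by Ceng, Gupta and Ansari [4].

**Special case 2.** If $C=X$ and $A=B=0$, the constraint is a common fixed point problem. This is the setting of Buong and Phuong [2].

Ceng, Liou, Wen and Lo [5] approximated the solution of (1.2) by an implicit and an explicit method. Their strong convergence results are recalled in Theorem 2.3. Their proofs follow the usual route in Banach spaces, found for example in Shioji and Takahashi [14]:

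1. Prove that an auxiliary path of fixed points of contractions converges. This is Reich's theorem [13], in the viscosity form of Xu [18].
2. Transfer an inequality from that path to the iterates by a double limit.
3. Deduce convergence, for the explicit method by a lemma on real sequences [17].

Banach limits can be avoided along this route. Morales [12] proved Reich's theorem by taking an asymptotic center, extracting convergent subsequences and comparing their limits; see the account in [11, Section 3]. Streamlined treatments of explicit schemes appear in [1, 6], but they still depend on the auxiliary path.

The aim of this paper is to replace these three stages by one argument applied to the iterates themselves. We take their asymptotic center with respect to weights given by the step sizes. With these weights, a small step from the center in the direction $-F$ would decrease the minimized function unless its minimum is zero. This gives convergence of the whole sequence (Proposition 3.4). The implicit method is the case in which all the weight lies on the latest iterate. The resulting theorems contain Theorems 3.8, 3.9 and 3.11 of [5] and require no conditions on differences of consecutive parameters. The separate weak convergence result in Hilbert space [5, Theorem 3.12] is not considered.

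Several ingredients are known. Asymptotic centers are due to Edelstein [7], and Morales's use of them is the closest precursor of our argument. They have been combined with matrix means in other problems; see Górnicki [9]. The nearest-point argument and Minty's device in Proposition 3.4 are standard. What we believe to be new is the choice of weights and the descent estimate (3.6). Apart from the Banach contraction principle, the proofs use only the basic Banach space facts listed at the start of Section 2.

## 2. Preliminaries and algorithms

We use strict convexity in the following form:

$$
w=tu+(1-t)v,\quad 0<t<1,\quad \|u\|,\|v\|\le\|w\|\quad\Longrightarrow\quad u=v=w. \tag{2.1}
$$

A space is 2-uniformly smooth if its modulus of smoothness is $O(t^2)$. Such a space is reflexive and smooth, and $j$ is homogeneous and continuous. On a reflexive space, every continuous, convex, coercive function attains its minimum. If the space is also strictly convex, every point has a unique nearest point in each nonempty closed convex set.

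**Lemma 2.1** ([16]). *If $X$ is 2-uniformly smooth, with smoothness constant $\kappa$, then*

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+2\kappa^2\|y\|^2,\qquad\forall x,y\in X.$$

The following hypotheses of [5], together called **(H)**, are assumed from now on. The displayed inequalities hold for all $x,y\in X$.

**(H1)** $X$ is strictly convex and 2-uniformly smooth, and $\Pi_C$ is a sunny nonexpansive retraction of $X$ onto $C$.

**(H2)** $A$ and $B$ are inverse-strongly accretive with constants $\alpha,\beta>0$:

$$\langle Ax-Ay,j(x-y)\rangle\ge\alpha\|Ax-Ay\|^2,\qquad \langle Bx-By,j(x-y)\rangle\ge\beta\|Bx-By\|^2.$$

Moreover, $0<\lambda<\alpha/\kappa^2$ and $0<\mu<\beta/\kappa^2$.

**(H3)** $F$ is $\delta$-strongly accretive and $\zeta$-strictly pseudocontractive:

$$\delta\|x-y\|^2\le\langle Fx-Fy,j(x-y)\rangle\le\|x-y\|^2-\zeta\|(I-F)x-(I-F)y\|^2,$$

where $\delta,\zeta\in(0,1)$ and $\delta+\zeta>1$. We put $\tau:=1-\sqrt{(1-\delta)/\zeta}\in(0,1)$.

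**(H4)** Each $T_i:C\to C$ is nonexpansive, $\mathcal F\ne\emptyset$, and $\{\alpha_i\}\subset(0,1)$ is summable.

Following Buong and Phuong [2], set

$$T^i:=(1-\alpha_i)I+\alpha_iT_i,\qquad V_k^i:=T^iT^{i+1}\cdots T^k,\qquad V_k:=V_k^1,$$

with $V^i_{i-1}:=I$. We abbreviate $S_k:=V_kG$.

**Algorithm 2.2** ([5]). Given $\lambda_k\in(0,1]$, $\gamma_k\in(0,1)$ and $\beta_k\in[0,1]$, let

$$U_kx:=\gamma_k(I-\lambda_kF)x+(1-\gamma_k)\bigl(\beta_kx+(1-\beta_k)S_kx\bigr).$$

The *implicit method* is $x_k=U_kx_k$. The *explicit method* is $x_{k+1}=U_kx_k$, with $x_1\in X$ arbitrary.

The result to be reproved is the following.

**Theorem 2.3** ([5, Theorems 3.8, 3.9, 3.11]). *Under (H), problem (1.2) has a unique solution $x^*$, and the following hold.*

(a) *If $\gamma_k\le1-\tau$ and $\limsup\beta_k<1$, the implicit method converges strongly to $x^*$ if and only if $\gamma_k\lambda_kFx_k\to0$.*

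*For (b) and (c), assume $\sum\gamma_k=\infty$, $\lambda_{k+1}-\lambda_k\to0$ and $0<\liminf\beta_k\le\limsup\beta_k<1$.*

(b) *Suppose that $\tau>\frac12$, $\gamma_k\le\min\{1-\tau,\frac1{2\tau}\}$, $\liminf\lambda_k>\frac1{2\tau}$ and*

$$\frac{\gamma_{k+1}}{1-(1-\gamma_{k+1})\beta_{k+1}}-\frac{\gamma_k}{1-(1-\gamma_k)\beta_k}\to0.$$

*Then the explicit method converges strongly to $x^*$ if and only if $\gamma_kFx_k\to0$.*

(c) *If $\gamma_k\to0$ and $\liminf\lambda_k>0$, the explicit method converges strongly to $x^*$.*

We need two known estimates from [3, 19].

**Lemma 2.4.** *$G$ is nonexpansive, and $I-F$ is $(1-\tau)$-Lipschitz.*

*Proof.* By Lemma 2.1 and (H2),

$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-2\lambda(\alpha-\kappa^2\lambda)\|Ax-Ay\|^2\le\|x-y\|^2.$$

The same argument applies to $I-\mu B$, so $G$ is nonexpansive. By (H3), $\zeta\|(I-F)x-(I-F)y\|^2\le(1-\delta)\|x-y\|^2$. □

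## 3. Iterative algorithms and convergence criteria

The three parameter sequences enter Algorithm 2.2 only through

$$a_k:=\gamma_k\lambda_k,\qquad b_k:=(1-\gamma_k)(1-\beta_k).$$

Indeed, $a_k>0$, $b_k\ge0$, $a_k+b_k\le1$, and

$$U_kx=x-a_kFx+b_k(S_kx-x). \tag{3.1}$$

We begin with three lemmas. The first condenses [2, Lemmas 3.2 and 3.3] and [5, Proposition 3.5].

**Lemma 3.1.** *The mappings $S_k$ are nonexpansive, fix each point of $\mathcal F$, and converge uniformly on bounded sets to a nonexpansive mapping $S$. Moreover, $\operatorname{Fix}(S)=\mathcal F$, and this set is convex.*

*Proof.* Let $p\in\mathcal F$. The mappings $G$ and $T^i$, and hence their compositions, are nonexpansive and fix $p$. For $y\in C$ and $k\ge i-1$,

$$\|V^i_{k+1}y-V^i_ky\|\le\|T^{k+1}y-y\|\le2\alpha_{k+1}\|y-p\|.$$

Thus $V^i_k$ converges, uniformly on bounded subsets of $C$, to a mapping $V^i_\infty$ with $\|V^i_\infty y-y\|\le2\|y-p\|\sum_{l\ge i}\alpha_l$. So $S_k$ converges as claimed to $S:=V^1_\infty G$, and $\mathcal F\subset\operatorname{Fix}(S)$.

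Let $Sx=x$ and put $y_i:=V^i_\infty Gx$. Then $y_1=x$, $y_i=T^iy_{i+1}$ and $y_i\to Gx$, so

$$\|x-p\|=\|y_1-p\|\le\|y_2-p\|\le\dots\le\|Gx-p\|\le\|x-p\|.$$

All these norms are therefore equal. Applying (2.1) to

$$y_i-p=(1-\alpha_i)(y_{i+1}-p)+\alpha_i(T_iy_{i+1}-p)$$

gives $y_i=y_{i+1}=T_iy_{i+1}$. Hence $y_i=x=T_ix$ for all $i$, and $Gx=\lim y_i=x$. Thus $x\in\mathcal F$.

Finally, let $z=q+t(p-q)$ with $p,q\in\mathcal F$ and $0<t<1$. Apply (2.1) with $w=p-q$, $u=(Sz-q)/t$ and $v=(p-Sz)/(1-t)$ to get $Sz=z$. □

**Lemma 3.2.** *$U_k$ is $(1-\tau a_k)$-Lipschitz. If $y=U_kx$ and $p\in\mathcal F$, then*

$$(1+\tau a_k)\|y-p\|^2\le(1-\tau a_k)\|x-p\|^2+2a_k\langle Fp,j(p-y)\rangle. \tag{3.2}$$

*Proof.* The first claim follows from $U_k=(1-a_k-b_k)I+a_k(I-F)+b_kS_k$. Since $U_kp=p-a_kFp$,

$$
\begin{aligned}
\|y-p\|^2&=\langle U_kx-U_kp,j(y-p)\rangle+a_k\langle Fp,j(p-y)\rangle\\
&\le\tfrac12(1-\tau a_k)\bigl(\|x-p\|^2+\|y-p\|^2\bigr)+a_k\langle Fp,j(p-y)\rangle.
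\end{aligned}
$$

This rearranges to (3.2). □

The next lemma is needed only for the explicit method. It is a form of the asymptotic regularity results of Ishikawa [10] and Suzuki [15]. Its proof shortens the norming-functional argument of Edelstein and O'Brien [8].

**Lemma 3.3.** *Let $\{x_k\}$ be bounded and put $v_k:=Sx_k-x_k$. Suppose that $x_{k+1}=x_k+b_kv_k+e_k$, where $e_k\to0$ and $0<\liminf b_k\le\limsup b_k<1$. Then $v_k\to0$.*

*Proof.* Let $r:=\limsup\|v_k\|<\infty$, and choose $c>0$ with $c\le b_k\le1-c$ for large $k$. We have

$$\|v_{k+1}-(1-b_k)v_k\|=\|Sx_{k+1}-Sx_k-e_k\|\le b_kr+o(1).$$

Hence, uniformly for $\varphi$ in the unit ball of $X^*$,

$$-o(1)\le(1-b_k)\bigl(r-\varphi(v_k)\bigr)\le r-\varphi(v_{k+1})+o(1). \tag{3.3}$$

Choose $k_n\to\infty$ and $\varphi_n$ in that ball with $\varphi_n(v_{k_n})\to r$. By (3.3) and induction on $i$, we get $\varphi_n(v_{k_n-i})\to r$ for every fixed $i\ge0$. Therefore, for every $m\ge1$,

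$$2\sup_k\|x_k\|\ge\liminf_n\varphi_n(x_{k_n}-x_{k_n-m})=\liminf_n\sum_{i=1}^mb_{k_n-i}\,\varphi_n(v_{k_n-i})\ge mcr.$$

Thus $r=0$. □

The following criterion is the core of the proof.

**Proposition 3.4.** *Assume (H). Let $\{x_k\}$ be bounded with $x_k-Sx_k\to0$, and let $\theta_k\in(0,1]$ satisfy $\sum\theta_k=\infty$. Suppose that, for all $k$ and all $p\in\mathcal F$,*

$$(1+\theta_k)\|x_{k+1}-p\|^2\le(1-\theta_k)\|x_k-p\|^2+\frac{2\theta_k}{\tau}\langle Fp,j(p-x_{k+1})\rangle. \tag{3.4}$$

*Then (1.2) has a unique solution, and $\{x_k\}$ converges strongly to it.*

*Proof.* **Step 1: a weighted center in $\mathcal F$.** For $z\in X$, define

$$\psi_1(z):=\|x_1-z\|^2,\qquad\psi_{k+1}(z):=(1-\theta_k)\psi_k(z)+\theta_k\|x_{k+1}-z\|^2,$$

and let $\psi(z):=\limsup_k\psi_k(z)$. Thus $\psi_k(z)$ is a convex combination of $\|x_1-z\|^2,\dots,\|x_k-z\|^2$, with weights independent of $z$. Since $\sum\theta_k=\infty$, the weight of each fixed index tends to $0$. These means therefore take null sequences to null sequences. Averaging the inequality $\|x_k-Sz\|^2\le\|x_k-z\|^2+o(1)$ gives $\psi(Sz)\le\psi(z)$.

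Since $\{x_k\}$ is bounded, $\psi$ is convex, coercive and Lipschitz on bounded sets. Its minimizers form a nonempty closed convex set $M$, and $S(M)\subset M$. Fix $p_0\in\mathcal F$ and let $q$ be the unique point of $M$ nearest to $p_0$. As $Sq\in M$ and $\|Sq-p_0\|\le\|q-p_0\|$, we have $Sq=q$. So $q\in\mathcal F$.

**Step 2: descent from the center.** For $s\in(0,1)$, put

$$h:=Fq/\tau,\qquad q_s:=q-sh,\qquad K:=2\kappa^2\|h\|^2,\qquad d_k:=\|x_k-q\|^2.$$

Lemma 2.1 gives

$$2s\langle h,j(q-x_{k+1})\rangle\le d_{k+1}-\|x_{k+1}-q_s\|^2+Ks^2.$$

Take $p=q$ in (3.4), multiply by $s$ and insert this bound:

$$sd_{k+1}+\theta_k\bigl(\|x_{k+1}-q_s\|^2-(1-s)d_{k+1}\bigr)\le(1-\theta_k)sd_k+\theta_kKs^2. \tag{3.5}$$

Let $E_k:=sd_k+\psi_k(q_s)-(1-s)\psi_k(q)-Ks^2$. By the recursion for $\psi_k$, inequality (3.5) says exactly that $E_{k+1}\le(1-\theta_k)E_k$. Hence $E_k\le E_1\prod_{i<k}(1-\theta_i)\to0$, that is,

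$$s\|x_k-q\|^2+\psi_k(q_s)\le(1-s)\psi_k(q)+Ks^2+o(1)\qquad(k\to\infty). \tag{3.6}$$

Drop the first term on the left. Since $q$ minimizes $\psi$,

$$\psi(q)\le\psi(q_s)\le(1-s)\psi(q)+Ks^2.$$

Thus $\psi(q)\le Ks$ for every $s\in(0,1)$, so $\psi(q)=0$. Now drop the second term of (3.6) instead. This gives $\limsup\|x_k-q\|^2\le Ks$ for every $s\in(0,1)$, so $x_k\to q$.

**Step 3: the limit solves (1.2).** Let $p\in\mathcal F$. By (3.4),

$$\|x_{k+1}-p\|^2-\|x_k-p\|^2\le\frac{2\theta_k}{\tau}\bigl(\langle Fp,j(p-q)\rangle+o(1)\bigr).$$

The partial sums of the left side are bounded and $\sum\theta_k=\infty$, so $\langle Fp,j(p-q)\rangle\ge0$. Replace $p$ by $q+t(p-q)\in\mathcal F$, divide by $t$ and let $t\downarrow0$. Since $F$ is continuous, $\langle Fq,j(p-q)\rangle\ge0$.

If $q'$ also solves (1.2), adding the inequalities for $q$ and $q'$ gives $\delta\|q-q'\|^2\le\langle Fq-Fq',j(q-q')\rangle\le0$. □

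The main theorems are the cases $\theta_k=1$ and $\theta_k=\tau a_k$.

**Theorem 3.5.** *Assume (H). Then (1.2) has a unique solution $x^*$, and the implicit method defines a unique sequence $\{x_k\}$, which is bounded. If $\liminf b_k>0$, then*

$$x_k\to x^*\iff a_kFx_k\to0.$$

*Proof.* Each $U_k$ is a contraction of $X$, so it has a unique fixed point $x_k$. Taking $x=y=x_k$ in (3.2) gives

$$\tau\|x_k-p\|^2\le\langle Fp,j(p-x_k)\rangle,\qquad\forall p\in\mathcal F.$$

Hence $\|x_k-p\|\le\|Fp\|/\tau$, and (3.4) holds with $\theta_k=1$. Also, by (3.1),

$$a_kFx_k=b_k(S_kx_k-x_k). \tag{3.7}$$

Suppose that $\liminf b_k>0$ and $a_kFx_k\to0$. Then $Sx_k-x_k\to0$ by (3.7) and Lemma 3.1. By Proposition 3.4, problem (1.2) has a unique solution $x^*$ and $x_k\to x^*$.

Both suppositions hold for the choice $\gamma_k=1/(k+1)$, $\lambda_k=1$, $\beta_k=0$, because $\{Fx_k\}$ is bounded. So the existence and uniqueness of $x^*$ follow from (H) alone.

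Conversely, if $x_k\to x^*$, then $\|S_kx_k-x_k\|\le2\|x_k-x^*\|\to0$, and (3.7) gives $a_kFx_k\to0$. □

**Theorem 3.6.** *Assume (H). Every sequence $\{x_k\}$ generated by the explicit method is bounded. If $\sum a_k=\infty$ and $0<\liminf b_k\le\limsup b_k<1$, then*

$$x_k\to x^*\iff a_kFx_k\to0.$$

*Proof.* For $p\in\mathcal F$, Lemma 3.2 and $U_kp=p-a_kFp$ give

$$\|x_{k+1}-p\|\le(1-\tau a_k)\|x_k-p\|+a_k\|Fp\|\le\max\{\|x_k-p\|,\|Fp\|/\tau\}.$$

So $\{x_k\}$ is bounded.

Suppose that $a_kFx_k\to0$. By (3.1) and Lemma 3.1, the hypotheses of Lemma 3.3 hold with

$$e_k=b_k(S_kx_k-Sx_k)-a_kFx_k\to0.$$

Hence $Sx_k-x_k\to0$. Inequality (3.2) with $x=x_k$ is (3.4) with $\theta_k=\tau a_k$, so Proposition 3.4 gives $x_k\to x^*$.

Conversely, if $x_k\to x^*$, then $S_kx_k-x_k\to0$ as before, and

$$a_kFx_k=x_k-x_{k+1}+b_k(S_kx_k-x_k)\to0.\qquad\square$$

**Corollary 3.7.** *Assume (H), and let $\{x_k\}$ be generated by the explicit method with*

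$$\sum\gamma_k=\infty,\qquad\limsup\gamma_k<1,\qquad\liminf\lambda_k>0,\qquad0<\liminf\beta_k\le\limsup\beta_k<1.$$

*Then $x_k\to x^*$ if and only if $\gamma_kFx_k\to0$. In particular, $x_k\to x^*$ if also $\gamma_k\to0$.*

*Proof.* The assumptions give $0<\liminf b_k\le\limsup b_k<1$, and $c\gamma_k\le a_k\le\gamma_k$ for some $c>0$. The equivalence therefore follows from Theorem 3.6. The last claim holds because $\{Fx_k\}$ is bounded. □

*Proof of Theorem 2.3.* Theorem 3.5 gives the existence and uniqueness of $x^*$. It also gives (a), since there $b_k\ge\tau(1-\beta_k)$. Parts (b) and (c) are special cases of Corollary 3.7. □
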